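\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\X{\mathcal{X}}
\def\Var{{\rm Var}}
\def\sd{{\rm sd}}
\def\Bias{{\bf Bias}}

\begin{document}

\centerline{\Large\bf Lower Bounds on MCMC Biases,}
\smallskip
\centerline{\Large\bf With and Without a Variance Bound}
\medskip\centerline{(Claude. Autonomous unpublished manuscript)}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) run estimates an expectation $\pi(h)$ by the average $e_n$ of $h$ over $n$ iterations. Since the run rarely starts from $\pi$, this estimator is biased. Repeating the run reveals its variance but not its bias, which has to be controlled in some other way before a confidence interval can be trusted.

The usual control is through the total variation distance $d_k$ to stationarity after $k$ iterations. Writing $D_n=d_1+\cdots+d_n$, the triangle inequality gives
\[
|\Bias(e_n)|\ \le\ 2D_n/n \qquad\text{whenever } |h|\le1. \tag{1}
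\]
Upper bounds on $d_k$ are classical (e.g.\ Pitman, 1974; Tuominen and Tweedie, 1994), and Bre\v{s}ar and Mijatovi\'c (2024) obtain lower bounds for Markov processes from drift conditions. However, a lower bound on $d_k$ is not a lower bound on the bias, because errors at different times can cancel. Shift-coupling bounds (Roberts and Rosenthal, 1997) are designed to exploit such cancellation.

The closest earlier results come from renewal theory. Rogozin (1973) found the leading error term in the renewal theorem under regularity conditions on the tails. Sarig (2002) and Gou\"ezel (2004) proved operator versions under polynomial tail bounds. For countable chains, Isola (2003) determined polynomial convergence rates up to factors $n^\epsilon$, and obtained exact asymptotics for a renewal chain with regularly varying tails. These results do not address how a bound on the variance of $e_n$ affects its bias. In that direction, Chen (1999) and Brown et al.\ (2026) show that tightness of $\sqrt n\,(e_n-\pi(h))$ implies a Central Limit Theorem (CLT). So a mean squared error of $O(1/n)$ gives bias $o(1/\sqrt n)$ by uniform integrability, but this presupposes a bias bound and gives no further rate.

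Rosenthal (2017) derived confidence intervals from the two assumptions that the variance is of order $1/n$ and the bias is $o(1/\sqrt n)$. Jiang et al.\ (2020) gave non-asymptotic intervals in terms of a variance bound and a bias bound. They also used (1) to show that the bias is $o(1/\sqrt n)$ for bounded $h$ if the chain is polynomially ergodic of order $m>1/2$, and they exhibited one chain of order $1/2$ for which it is not. This leaves two questions. Are there chains for which (1) is wasteful? And how much smaller must the bias be once the variance bound, which is assumed anyway, is taken into account?

This paper answers both questions for $\phi$-irreducible aperiodic chains started from $\pi$-a.e.\ state, without reversibility or drift conditions. In Section~2, we show that for \emph{every} such chain with $D_n\to\infty$, the bound (1) is asymptotically an equality for the worst $h$, including its constant (Theorem~1). In Section~3, we show that a variance bound gives an explicit bias bound (Theorem~2). In particular, variance $O(1/n)$ implies bias $o(1/\sqrt n)$, and bias $O(n^{-(1+m)/2})$ if $d_n=O(n^{-m})$ with $0<m<1$. In Section~4, we prove the matching lower bound, again for every chain (Theorem~3): for $0<m<1$, all bounded functions with variance $O(1/n)$ have bias $O(n^{-(1+m)/2})$ \emph{if and only if} $d_n=O(n^{-m})$. Section~5 proves the renewal expansion needed for Theorem~1, Section~6 gives examples, and Section~7 is a summary.

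\section{The Total Variation Bound on Bias}

Throughout, $\{X_n\}$ is a $\phi$-irreducible aperiodic Markov chain on a countably generated state space $\X$, with kernel $P$ and stationary distribution $\pi$. For $\pi|h|<\infty$, let $e_n=\frac1n\sum_{k=1}^nh(X_k)$ and $\Bias(e_n)=E(e_n)-\pi(h)$. Let $d_n=\sup_A|P[X_n\in A]-\pi(A)|$. This is non-increasing, and tends to $0$ for $\pi$-a.e.\ initial state (Roberts and Rosenthal, 2004, Theorem~4). The chain is \emph{polynomially ergodic of order $m$} if $d_n=O(n^{-m})$ from every initial state. We write $a_n\asymp b_n$ if $a_n/b_n$ is eventually bounded away from $0$ and $\infty$. Constants may depend on the chain and its initial state.

We call a set $C$ \emph{small} if $\pi(C)>0$ and $P^\ell(z,\cdot)\ge\epsilon\,\nu(\cdot)$ for all $z\in C$, for some $\ell\ge1$, $\epsilon>0$ and probability measure $\nu$. Such sets exist (Meyn and Tweedie, 1993, Theorem~5.2.2). We fix one, and use the standard regeneration decomposition (Nummelin, 1984). Let
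\[
s=\epsilon 1_C,\qquad \lambda=\pi(s),\qquad K=P^\ell,\qquad Q(z,\cdot)=K(z,\cdot)-s(z)\nu(\cdot),
\]
\[
g_i=Q^i1,\qquad T=\sum_{i\ge0}g_i,\qquad r_i=\pi(g_i),\qquad p_i=r_i-r_{i+1},\qquad R_n=\sum_{i=0}^nr_i .
\]
Thus $g_i$ is the probability of no regeneration in $i$ steps of $K$, and $g_i-g_{i+1}=Q^is$. For a probability measure $\mu$, put $v_i=\mu K^{i-1}s\in[0,1]$. Induction on $i$ gives
\[
\mu K^i\ =\ \mu Q^i+\sum_{j=0}^{i-1}v_{i-j}\,\nu Q^j. \tag{2}
\]
Taking $\mu=\pi$ gives the first equality in
\[
\pi\ =\ \pi Q^i+\lambda\sum_{j=0}^{i-1}\nu Q^j\ =\ \lambda\sum_{j\ge0}\nu Q^j. \tag{3}
\]
For the second, call the last expression $\pi'$. Then $\pi'\le\pi$, so $\nu(g_j)\to0$, whence $\pi'(s)=\lambda$ and $\pi'K=\pi'Q+\lambda\nu=\pi'$. Therefore $\pi'=\pi'K^i\to\pi'(\X)\,\pi$, and evaluating at $s$ shows that $\pi'=\pi$.

It follows that $p_i=\pi Q^is=\lambda\nu(g_i)$ is non-increasing with $\sum_ip_i=1$. Set $y_i=v_i/\lambda-1$ for $i\ge1$, and $y_i=0$ for $i\le0$. Comparing total masses in (2) and (3) gives
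\[
\sum_{j\ge0}p_j\,y_{i-j}\ =\ r_i-\mu(g_i),\qquad i\ge0. \tag{4}
\]

Given $X_0=x$, write $\mu_b=P^b(x,\cdot)$ for $0\le b<\ell$. Call $x$ \emph{good} if $d_n\to0$ and $\mu_b(T)<\infty$ for each $b$. Then $\pi$-a.e.\ $x$ is good. Indeed, $\nu Q^jT\le\nu(T)=1/\lambda$, so $T$ is finite $\pi$-a.e.\ by (3). Hence so is $P^{\ell-b}(P^bT)=KT\le T+1/\lambda$, and since $\pi P^{\ell-b}=\pi$, so is $P^bT$. All of our ``$\pi$-a.e.''\ statements hold for every good $x$.

If $D_n$ is bounded, then (1) gives the usual bias $O(1/n)$. Otherwise, we have:

\bigskip\noindent\textbf{Theorem 1:}
For $\pi$-a.e.\ initial state, if $D_n\to\infty$ then
\[
\sup_{|h|\le1}|\Bias(e_n)|\ =\ (2+o(1))\,D_n/n ,
\]
and every bounded $h$ which vanishes outside some small set satisfies
\[
\Bias(e_n)\ =\ \big(\pi(h)+o(1)\big)\,D_n/n .
\]

\begin{proof}
Let $x$ be good. Write each time as $k=i\ell+b$ with $0\le b<\ell$, and let $\Lambda_n=\sum_{k=1}^nr_{\lfloor k/\ell\rfloor}=\ell R_{\lfloor n/\ell\rfloor}+O(1)$. Applying Theorem~4 of Section~5 to each $\mu_b$ gives
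\[
P^k(x,\cdot)-\pi=r_i\,\pi-\pi Q^i+\mathcal E_k,\qquad \sum_{k=1}^n\|\mathcal E_k\|_1=o(\Lambda_n)+O(1), \tag{5}
\]
where $\|\mathcal E\|_1=\sup_{|h|\le1}|\mathcal E(h)|$. Both $r_i\pi$ and $\pi Q^i$ are non-negative measures of mass $r_i$. So $d_k\le r_i+\|\mathcal E_k\|_1$, and $D_n\le(1+o(1))\Lambda_n+O(1)$.

Next, let $C'$ be any small set, with parameters $\ell',\epsilon',\nu'$. Then $\nu'\ll\pi$, so $\nu'P^ks\to\lambda$, and hence $K^js\ge\epsilon'\lambda/2$ on $C'$ for some $j$. Since $Kf\le Qf+s$ whenever $0\le f\le1$, induction gives $K^js\le\sum_{l=0}^jQ^ls$. Therefore
\[
\sum_{i\ge0}\pi Q^i(C')\ \le\ \frac{2}{\epsilon'\lambda}\sum_{l=0}^j\sum_{i\ge0}p_{i+l}\ <\ \infty .
\]
So if $h$ is bounded and vanishes outside $C'$, then (5) gives
\[
n\,\Bias(e_n)=\big(\pi(h)+o(1)\big)\Lambda_n+O(1). \tag{6}
\]

Finally, the sets $C_j=\{K^js\ge\lambda/2\}$ satisfy $\pi(C_j)\to1$. They are small for large $j$, because $K^{j+1}(z,\cdot)\ge K^js(z)\,\nu(\cdot)$. For $h=1_{C_j}$, the left side of (6) is at most $D_n$. Hence $D_n\to\infty$ if and only if $\Lambda_n\to\infty$, and in that case $D_n/\Lambda_n\to1$. The second claim now follows from (6). The first follows from (1), by taking $h=2\cdot1_{C_j}-1$ with $j$ arbitrarily large.
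\end{proof}

Since $R_n\le1+\Lambda_n\le\ell R_n$, the proof also shows that for every good initial state,
\[
1+D_n\ \asymp\ R_n. \tag{7}
\]

Theorem~1 says that a slowly converging chain overweights every small set, and always by the same relative amount $D_n/n$ to first order. It gives a converse to Theorem~4 of Jiang et al.\ (2020).

\bigskip\noindent\textbf{Corollary 1:} Let $0<m<1$.

(a) For $\pi$-a.e.\ initial state, the following are equivalent: $d_n=O(n^{-m})$; the bias is $O(n^{-m})$ for every bounded $h$; the bias is $O(n^{-m})$ for the indicator of some small set. The same holds with $o$ in place of $O$.

(b) The chain is polynomially ergodic of order $m$ if and only if the bias is $O(n^{-m})$ for every initial state and every bounded $h$.

\begin{proof}
Part (a) follows from (1), Theorem~1, and the inequality $nd_n\le D_n$.

In (b), ``only if'' follows from (1). For ``if'', part (a) and (7) give $R_n=O(n^{1-m})$. Fix any $x$, and take $\mu=\ell^{-1}\sum_b\mu_b$. The assumption for $h=s$ gives
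\[
Y_n:=\sum_{i\le n}y_i=\frac1{\ell\lambda}\sum_{k=0}^{n\ell-1}\big(P^ks(x)-\lambda\big)=O(n^{1-m}).
\]
Summing (4), we get $\sum_{i=0}^n\mu(g_i)=R_n-\sum_jp_jY_{n-j}=O(n^{1-m})$. The same bound then holds for each $\mu_b\le\ell\mu$. By Theorem~4, the errors in (5) satisfy $\sum_{k\le n}\|\mathcal E_k\|_1=O(n^{1-m})$ for this $x$, so $nd_n\le D_n=O(n^{1-m})$.
\end{proof}

In particular, from $\pi$-a.e.\ state, the bias is $o(1/\sqrt n)$ for all bounded $h$ exactly when $d_n=o(1/\sqrt n)$.

\section{Bias under a Variance Bound}

We now show that (1) can be improved for functions whose estimator has small variance. We allow variance of order $n^{-\beta}$; the usual case is $\beta=1$. Let $\tilde e_n=\frac1n\sum_{k=n+1}^{2n}h(X_k)$ be the estimator which discards the first half of a run of length $2n$.

\bigskip\noindent\textbf{Theorem 2:}
Let $X_0$ have any distribution for which $d_n\to0$, let $\pi|h|<\infty$, and let $0<\beta\le1$. Suppose for some integer $t\ge1$ that $d_t\le1/4$, and that $\Var(e_k)\le B^2k^{-\beta}$ for all $k\ge t$. Set $A_\beta=18/(1-2^{-\beta/2})$. Then for all $n\ge t$,
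\[
|\Bias(\tilde e_n)|\ \le\ A_\beta\,B\,\sqrt{d_n\,n^{-\beta}}, \tag{8}
\]
\[
n\,|\Bias(e_n)|\ \le\ \max_{t\le k<2t}k\,|\Bias(e_k)|\ +\ 6A_\beta\,B\sum_{k=1}^n\sqrt{d_k\,k^{-\beta}}. \tag{9}
\]

\begin{proof}
We use a known inequality (Nishiyama, 2022): if the laws of $U$ and $V$ are within total variation distance $\delta<1$, then
\[
|E(U)-E(V)|\ \le\ \big(\sd(U)+\sd(V)\big)\sqrt{\delta/(1-\delta)}. \tag{10}
\]
To see this, couple them so that $G=\{U=V\}$ has probability at least $1-\delta$. By Cauchy--Schwarz, $|E(U\mid G)-E(U)|=|{\rm Cov}(U,1_G)|/P(G)\le\sd(U)\sqrt{\delta/(1-\delta)}$. The same holds for $V$, and $E(U\mid G)=E(V\mid G)$.

Fix $n\ge t$, and let $S_k=ke_k$ and $\sigma=Bn^{1-\beta/2}$, so that $\sd(S_k)\le j\sigma$ for $n\le k\le jn$. The block sums $U_j=S_{(j+1)n}-S_{jn}$, for $j=1,2,3$, have standard deviations at most $3\sigma,5\sigma,7\sigma$. By the Markov property, their laws are within $2d_n\le1/2$ of each other, so the square root in (10) is at most $2\sqrt{d_n}$. Hence
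\[
|E(\tilde e_{2n})-E(\tilde e_n)|=\frac{|E(U_2+U_3-2U_1)|}{2n}\le\frac{(16+20)\,\sigma\sqrt{d_n}}{2n}=18B\sqrt{d_n\,n^{-\beta}}.
\]
By the ergodic theorem for the stationary chain, $P[e_k\to\pi(h)]\ge1-d_j$ for every $j$, so this probability is $1$. Since also $\Var(e_k)\to0$, we have $E(e_k)\to\pi(h)$, and so $E(\tilde e_k)=2E(e_{2k})-E(e_k)\to\pi(h)$. Summing the last display over $n,2n,4n,\ldots$ gives (8).

For (9), let $\Delta_k=k\,\Bias(e_k)$. By (8), $|\Delta_{2n}-\Delta_n|\le A_\beta\sigma\sqrt{d_n}$. For $n<k\le2n$ we have $\sd(h(X_k))\le4\sigma$, and also $\sd(h(X_{2n+1}))\le5\sigma$, so by (10) their means differ by at most $18\sigma\sqrt{d_n}$. Averaging over $k$ and using (8) gives $|E\,h(X_{2n+1})-\pi(h)|\le2A_\beta\sigma\sqrt{d_n}$. Thus, for $N\in\{2n,2n+1\}$,
\[
|\Delta_N-\Delta_n|\ \le\ 3A_\beta\sigma\sqrt{d_n}\ \le\ 6A_\beta B\sum_{\lfloor n/2\rfloor<k\le n}\sqrt{d_k\,k^{-\beta}} .
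\]
Now halve the index repeatedly, rounding down, until it lies in $[t,2t)$. The ranges of summation are disjoint, so (9) follows.
\end{proof}

Taking $\beta=1$ in (9), we obtain:

\bigskip\noindent\textbf{Corollary 2:}
If $d_n\to0$, $\pi|h|<\infty$ and $\limsup_nn\,\Var(e_n)<\infty$, then the bias is $o(1/\sqrt n)$. If also $d_n=O(n^{-m})$, then the bias is $O(n^{-(1+m)/2})$ for $0<m<1$, is $O(n^{-1}\log n)$ for $m=1$, and is $O(1/n)$ for $m>1$.

\bigskip\noindent\textbf{Remark.}
So the bias assumption of Rosenthal (2017) follows from his variance assumption whenever $d_n\to0$. Also, under the assumptions of Theorem~2 with $\beta=1$, we have $A_1<62$ and $\sd(\tilde e_n)\le(1+\sqrt2)B/\sqrt n$. By Chebyshev's inequality, the interval
\[
\tilde e_n\ \pm\ Bn^{-1/2}\big((1+\sqrt2)\,\alpha^{-1/2}+62\sqrt{d_n}\big)
\]
then covers $\pi(h)$ with probability at least $1-\alpha$ for every $n\ge t$. Here $d_n$ may be replaced by $1/4$, and $h$ need not be bounded.

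\section{Lower Bounds under a Variance Bound}

We next show that the exponent given by Theorem~2 cannot be improved for any chain of exact order $m<1$. For a given initial state, define the worst-case bias
\[
W_n\ =\ \sup\big\{|\Bias(e_n)|\ :\ |h|\le1,\ \ \Var(e_k)\le k^{-\beta}\text{ for all }k\ge1\big\}.
\]

\noindent\textbf{Theorem 3:}
Let $0<m<1$ and $0<\beta\le1$, and set $\gamma=\max\{m,\,(m+\beta)/2\}$. For $\pi$-a.e.\ initial state, the following are equivalent:

(i) $d_n=O(n^{-m})$;

(ii) $W_n=O(n^{-\gamma})$;

(iii) every bounded $h$ with $\Var(e_n)=O(n^{-\beta})$ has $\Bias(e_n)=O(n^{-\gamma})$.

\noindent Furthermore, if $d_n\asymp n^{-m}$, then $W_n\asymp n^{-\gamma}$.

\begin{proof}
Let $x$ be good. Since $\gamma<1$, (1) and (9) show that (i) implies (ii). Rescaling $h$ shows that (ii) implies (iii). The functions in (iii) form a Banach space under the norm $\max\{\sup|h|,\ \sup_kk^{\beta/2}\sd(e_k)\}$, on which each $n^\gamma\,\Bias(e_n)$ is a bounded linear functional. So (iii) implies (ii) by the uniform boundedness principle.

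The remaining claims require a lower bound on $W_n$. For each $n$, let
\[
\psi=g_n-g_{2n},\qquad f=\psi-\pi(\psi)\,s/\lambda .
\]
Thus $\psi$ is the probability that the first regeneration occurs at one of the steps $n+1,\ldots,2n$ of $K$. We have $\pi(f)=0$ and $\pi(\psi)=r_n-r_{2n}\le np_n$. Take $n$ large enough that $r_n\le\lambda$, so that $|f|\le1$. We estimate the bias and variance for $h=f$, with constants that do not depend on $n$ or $k$.

\medskip\emph{Bias.} For $1\le j\le n$, since $p$ is non-increasing,
\[
\pi Q^jf\ =\ r_{n+j}-r_{2n+j}-\pi(\psi)\,p_j/\lambda\ \ge\ np_{3n}-p_j .
\]
Apply (2) with $\mu=\mu_b$, and sum over $0\le i\le I:=\lfloor(n-b)/\ell\rfloor$. Using (3) and $\pi(f)=0$,
\begin{align*}
\sum_{i=0}^I\mu_bK^if
&=\sum_{i=0}^I\mu_bQ^if-\frac1\lambda\sum_{l=1}^Iv_l\;\pi Q^{I-l+1}f\\
&\le\ \mu_b(T)+\frac1\lambda-\frac{np_{3n}}\lambda\sum_{l=1}^Iv_l .
\end{align*}
Here $v_l\to\lambda$, because $d_k\to0$. Summing over $b$ and dropping the term at time $0$, we obtain
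\[
\Bias(e_n)\ \le\ -(1+o(1))\,np_{3n}+O(1/n). \tag{11}
\]

\emph{Variance.} Telescoping gives $\sum_iQ^i\psi\le n$ and $\sum_iQ^is\le1$, so $F=\sum_{i\ge0}Q^if$ satisfies $|F|\le n$. By (3), $\nu(F)=\pi(f)/\lambda=0$, and hence $F-KF=F-QF=f$. Grouping the powers of $P$ by their residues modulo $\ell$, it follows that
\[
\Big|\sum_{l=0}^JP^lf\Big|\ \le\ \min(J+1,\ 2\ell n)\qquad\text{for all }J\ge0 .
\]
Also $Q^i\psi\le g_n\le T/n$. So by (2) and (3), at any time $j=i\ell+b$,
\[
E|f(X_j)|\ \le\ \mu_bK^i\psi+\frac{\pi(\psi)}\lambda\ \le\ \frac{\mu_b(T)}n+\frac{2\pi(\psi)}\lambda\ \le\ c_1\Big(\frac1n+np_n\Big).
\]
Therefore, for every $k\ge1$,
\begin{align*}
\Var(e_k)&\le\frac2{k^2}\sum_{j=1}^kE\Big[f(X_j)\sum_{l=0}^{k-j}P^lf(X_j)\Big]\\
&\le c_2\Big(\frac1n+np_n\Big)\min(1,n/k)\ \le\ c_2\Big(\frac1n+np_n\Big)\,n^\beta k^{-\beta}. \tag{12}
\end{align*}

Now consider any sequence of values of $n$ along which $p_n/p_{3n}$ is bounded and $M_n:=n^{1+m}p_{3n}$ is bounded away from $0$. Since $m<1$, the $1/n$ terms in (11) and (12) are then negligible. By (12), the function $h=c_3\min\{1,(n^{1+\beta}p_{3n})^{-1/2}\}\,f$ is admissible in the definition of $W_n$, for a small constant $c_3>0$. So by (11), for all large $n$ in the sequence,
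\[
W_n\ \ge\ c_4\min\big\{np_{3n},\ \sqrt{n^{1-\beta}p_{3n}}\big\}\ \ge\ c_4\min\big\{M_n,\sqrt{M_n}\big\}\,n^{-\gamma}, \tag{13}
\]
with $c_4>0$.

Suppose that (i) fails. Then $n^{1+m}p_n$ is unbounded, since otherwise $R_n=O(n^{1-m})$, and (7) would give (i). As $p$ is non-increasing, the numbers $3^{j(1+m)}p_{3^j}$ are also unbounded. Take $n=3^j$, where $j+1$ runs through the indices at which these numbers reach a new maximum. Then $p_n\le9p_{3n}$ and $M_n\to\infty$, so (ii) fails by (13).

Finally, suppose $d_n\asymp n^{-m}$, so that $R_n\asymp n^{1-m}$ by (7). For any integer $L\ge2$, monotonicity gives
\[
\frac{R_{Ln}-R_n}{Ln}\le r_n\le\frac{R_n}n,\qquad
\frac{r_n-r_{Ln}}{Ln}\le p_n\le\frac{2\,r_{\lfloor n/2\rfloor}}n .
\]
Choosing $L$ large gives first $r_n\asymp n^{-m}$, and then $p_n\asymp n^{-1-m}$. So (13) applies to all large $n$, with $M_n\asymp1$. Together with (ii), this gives $W_n\asymp n^{-\gamma}$.
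\end{proof}

For example, if $d_n\asymp n^{-1/2}$, then the worst bias among functions with $|h|\le1$ has order $n^{-1/2}$. Among those which also satisfy $k\,\Var(e_k)\le1$ for all $k$, it has order exactly $n^{-3/4}$. Neither exponent depends on any other feature of the chain.

\section{A Renewal Expansion}

We now prove the expansion used in Section~2. Its leading term is the one familiar from Rogozin (1973) and Sarig (2002), and the use of Wiener's lemma goes back to Erd\H{o}s et al.\ (1949). Because we sum the absolute errors over time, we need no assumption on the tails of the regeneration time.

\bigskip\noindent\textbf{Theorem 4:}
There are a constant $c$ and a sequence $\eta_n$ such that for every probability measure $\mu$ and every $n$,
\[
\sum_{i=0}^n\big\|\mu K^i-(1+r_i)\,\pi+\pi Q^i\big\|_1\ \le\ c\sum_{i=0}^n\mu(g_i)+\eta_n .
\]
Here $\eta_n=o(R_n)$ if $R_n\to\infty$, and $\eta_n$ is bounded otherwise.

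\begin{proof}
Let $a_j=\nu Q^{j-1}s$ for $j\ge1$, so that $\sum_ja_j=1$. By (2), the sequence $u_i=\nu K^{i-1}s$ satisfies the renewal equation $u_i=a_i+\sum_{j<i}a_ju_{i-j}$. Since $\nu\ll\pi$, we have $u_i\to\lambda>0$, and so $\gcd\{j:a_j>0\}=1$. The series $\hat p(z)=\sum_jp_jz^j$ satisfies $\hat p(1)=1$ and $(1-z)\hat p(z)=\lambda(1-\sum_ja_jz^j)$. It therefore has no zero with $|z|\le1$. By Wiener's lemma, $1/\hat p(z)=\sum_{j\ge0}w_jz^j$, where $\sum_j|w_j|<\infty$ and $\sum_jw_j=1$.

Set $r_i=0$ and $g_i=0$ for $i<0$. Since $r_i$ is non-increasing and at most $1$ for $i\ge0$,
\[
\sum_{i=0}^n|r_{i-j}-r_i|\ \le\ 2\min(j,R_n),\qquad j\ge0. \tag{14}
\]
Inverting the convolution in (4) gives $y_i-r_i=\sum_jw_j(r_{i-j}-r_i)-\sum_jw_j\,\mu(g_{i-j})$. Hence
\[
\sum_{i=0}^n|y_i-r_i|\ \le\ 2\sum_j|w_j|\min(j,R_n)+\Big(\sum_j|w_j|\Big)\sum_{i=0}^n\mu(g_i). \tag{15}
\]
Next, by (2) and (3),
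\[
\mu K^i-(1+r_i)\,\pi+\pi Q^i\ =\ \mu Q^i+\lambda\sum_{j\ge0}(y_{i-j}-r_i)\,\nu Q^j .
\]
The norm of this measure is at most
\[
\mu(g_i)+\sum_jp_j|y_{i-j}-r_{i-j}|+\sum_jp_j|r_{i-j}-r_i| .
\]
Summing over $i$ and using (14) and (15) gives the stated bound, with
\[
c=1+\sum_j|w_j|,\qquad \eta_n=2\sum_j\big(|w_j|+p_j\big)\min(j,R_n).
\]
If $R_n$ is bounded then so is $\eta_n$. Otherwise $\eta_n/R_n\to0$ by dominated convergence.
\end{proof}

\section{Examples}

\subsection{A Chain with a Hidden Logarithm}

Section~6.2 of Jiang et al.\ (2020) considers the chain on $\{0,1,2,\ldots\}$ which moves from $0$ to $1$ with probability $0.01$, moves from $z\ge1$ to $z+1$ with probability $(z/(z+1))^2$, and otherwise moves to $0$. Here $\pi(z)=a/z^2$ for $z\ge1$, where $a=0.01\,\pi(0)\doteq0.00984$. Their function is $h(z)=1/z$ with $h(0)=0$, so $\pi(h)\doteq0.01183$.

Take $\ell=1$, $s=1_{\{0\}}$ and $\nu=P(0,\cdot)$. Then $g_i(z)=(z/(z+i-1))^2$ for $z,i\ge1$, so $r_i\sim a/i$ and $T(z)\le z+2$. The proof of Theorem~1 applies to any initial law $\mu$ with $\mu(T)<\infty$, and gives $D_n\sim a\log n$. Finite sets are small, and $h$ is a uniform limit of finitely supported functions. So by (1) and Theorem~1,
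\[
\Bias(e_n)\ \sim\ a\,\pi(h)\,n^{-1}\log n .
\]
This holds in particular for $\mu(z)=h(z)\pi(z)/\pi(h)$. For that $\mu$, the quantity $\pi(h)\,n\,\Bias(e_n)$ is the sum of the stationary autocovariances of $h$ at lags $1,\ldots,n$. Hence, in stationarity,
\[
n\,\Var(e_n)\ \sim\ 2a\,\pi(h)^2\log n\ \doteq\ 2.75\times10^{-6}\,\log n .
\]
So the asymptotic variance in this example is infinite, although the divergence is far too slow to be seen in their simulations.

\subsection{A Chain of Order One}

The logarithm in Corollary~2 cannot be removed. Take states $(L,i)$ with $0\le i<L$. The chain moves from $(L,i)$ to $(L,i+1)$, except that from $(L,L-1)$ it jumps to $(L',0)$ with probability $\nu(L',0)\propto L'^{-3}$. Let $\ell=1$, let $s$ be the indicator of the states $(L,L-1)$, and start at $(1,0)$.

Then $\nu(g_j)\asymp j^{-2}$ and $r_n\asymp1/n$. The numbers $v_1,v_2,\ldots$ form an aperiodic renewal sequence whose waiting time has a regularly varying tail of index $-2$, so $v_n-\lambda\sim\lambda r_n$ (Rogozin, 1973). By (2) and (3), $d_n=O(1/n)$.

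Let $H(L,i)=\min(i,L-i)$ for $0\le i\le L$, and let $h(L,i)=H(L,i+1)-H(L,i)$. Then $|h|\le1$, $\pi(h)=0$, and $ne_n=H(X_{n+1})$. The probability that $X_{n+1}=(L,i)$ is $v_{n+1-i}\,\nu(L,0)$ for $i\le n$, and $0$ otherwise. The $v_j$ are positive and converge to $\lambda$, so
\[
E(ne_n)\asymp\sum_{i=1}^ni\cdot i^{-2}\asymp\log n,\qquad
E\big((ne_n)^2\big)\asymp\sum_{i=1}^ni^2\cdot i^{-2}=n .
\]
Thus $n\,\Var(e_n)$ is bounded, and $\Bias(e_n)\asymp n^{-1}\log n$.

\subsection{An Exceptional Initial State}

Theorem~1 can fail on a $\pi$-null set. On $\{0,1,2,\ldots\}$, let $\pi(j)\propto(j+1)^{-3/2}$, with $P(j,j-1)=1$ for $j\ge1$ and $P(0,j)=(\pi(j)-\pi(j+1))/\pi(0)$. Let $\zeta=\sum_{j\ge1}\pi(2j)\,\delta_{2j+1}$. Start from one extra state $*$, with $P(*,\cdot)=\pi+\zeta-\zeta P$. Then $\sum_{k=1}^n(P^k(*,\cdot)-\pi)=\zeta-\zeta P^n$, so $|\Bias(e_n)|\le2/n$ whenever $|h|\le1$.

On the other hand,
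\[
P^{n+1}(*,\cdot)-\pi=\sum_{j\ge1}\pi(2j)\,(\delta_{2j+1}-\delta_{2j})P^n .
\]
The terms with $2j\ge n$ have disjoint supports, and total norm of order $n^{-1/2}$. The norms of the other terms, summed over all $j$ and $n$, are at most $\sum_k\|P^k(1,\cdot)-P^k(0,\cdot)\|_1$. This is finite for any two states of an irreducible aperiodic positive recurrent chain (Pitman, 1974). Hence $D_n\asymp\sqrt n$, and from $*$ the bound (1) is too large by a factor of order at least $\sqrt n$.

\section{Summary}

For every $\phi$-irreducible aperiodic chain with a stationary distribution, and $\pi$-a.e.\ initial state, we have shown that the total variation bound on the bias of bounded functions is either $O(1/n)$ or asymptotically exact. We have also shown that variance $O(1/n)$ improves the bias from order $n^{-m}$ to order $n^{-(1+m)/2}$ when $d_n=O(n^{-m})$ with $0<m<1$, and that each of these two bias rates, holding for all the bounded functions concerned, is equivalent to that convergence rate. Our upper bound has explicit constants. Our lower bounds are asymptotic, and we have not determined the best constant in Theorem~3.

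\section*{References}
{\small\parindent=0pt\parskip=3pt

Bre\v{s}ar, M. and Mijatovi\'c, A. (2024). Subexponential lower bounds for $f$-ergodic Markov processes. arXiv:2403.14826.

Brown, A., Rosenthal, J.~S., and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.

Chen, X. (1999). Limit theorems for functionals of ergodic Markov chains with general state space. \emph{Memoirs of the American Mathematical Society}, 139(664).

Erd\H{o}s, P., Feller, W., and Pollard, H. (1949). A property of power series with positive coefficients. \emph{Bulletin of the American Mathematical Society}, 55:201--204.

Gou\"ezel, S. (2004). Sharp polynomial estimates for the decay of correlations. \emph{Israel Journal of Mathematics}, 139:29--65.

Isola, S. (2003). On the rate of convergence to equilibrium for countable ergodic Markov chains. arXiv:math/0308018.

Jiang, Y.~H., Liu, T., Lou, Z., Rosenthal, J.~S., Shangguan, S., Wang, F., and Wu, Z. (2020). MCMC confidence intervals and biases. arXiv preprint, revised June 2021.

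Meyn, S.~P. and Tweedie, R.~L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer.

Nishiyama, T. (2022). Lower bounds for the total variation distance given means and variances of distributions. arXiv preprint.

Nummelin, E. (1984). \emph{General Irreducible Markov Chains and Non-Negative Operators}. Cambridge University Press.

Pitman, J.~W. (1974). Uniform rates of convergence for Markov chain transition probabilities. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 29:193--227.

Roberts, G.~O. and Rosenthal, J.~S. (1997). Shift-coupling and convergence rates of ergodic averages. \emph{Stochastic Models}, 13:147--165.

Roberts, G.~O. and Rosenthal, J.~S. (2004). General state space Markov chains and MCMC algorithms. \emph{Probability Surveys}, 1:20--71.

Rogozin, B.~A. (1973). An estimate of the remainder term in limit theorems of renewal theory. \emph{Theory of Probability and its Applications}, 18:662--677.

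Rosenthal, J.~S. (2017). Simple confidence intervals for MCMC without CLTs. \emph{Electronic Journal of Statistics}, 11(1):211--214.

Sarig, O. (2002). Subexponential decay of correlations. \emph{Inventiones Mathematicae}, 150:629--653.

Tuominen, P. and Tweedie, R.~L. (1994). Subgeometric rates of convergence of $f$-ergodic Markov chains. \emph{Advances in Applied Probability}, 26:775--798.
\par}

\end{document}
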